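\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Analysis Dictionaries under Occlusion: The Structure and Size of Robust One-Layer Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analysis classifier filters an image with $r$ atoms, applies a scalar activation to each response, and adds the results. We determine when such a classifier can withstand occlusion, for two classes in $\R^m$ that differ by a fixed feature and share a $d$-dimensional subspace of common features. The activations are arbitrary Borel functions of polynomial growth, and the weights are unrestricted. For unbounded amplitudes we prove a structure theorem. A classifier that survives the corruption of a region and of any $O(\log r)$ further pixels has an atom that avoids the region, annihilates the common features, and responds to the class feature. Hence, for every common subspace, a fractional packing number determines how many corrupted pixels $r\ge m$ atoms can tolerate, up to a factor $O(\log r)$. For generic classes, a corrupted fraction $\rho<1/2$ and $\log m\ll d\ll m$, the least number of atoms is $(1-\rho)^{-(1+o(1))d}$. By comparison, $\ell_1$ synthesis coding needs $d+1$ atoms for Gaussian classes and $\rho\le0.23$. For Gaussian classes the same exponential threshold appears under independent heavy-tailed occlusion when the class feature is polynomially weak. Below it, no analysis classifier asymptotically improves on the zero score in any nonnegative convex loss. With bounded pixels and such a weak feature, a subexponential dictionary has an exponentially small relative margin.
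\end{abstract}

\begin{IEEEkeywords}
Analysis dictionary, classification, occlusion, union of subspaces, ridge functions, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{parse} models owe much of their place in image classification to their handling of occlusion. In the synthesis approach of Wright \emph{et al.} \cite{src}, a test image is explained as a combination of atoms plus a sparse error. Cand\`es and Tao \cite{ct} and Dwork \emph{et al.} \cite{dmt} showed that, for random dictionaries, $\ell_1$ minimization finds this explanation even when a constant fraction of the pixels is arbitrarily wrong. The drawback is that every test image requires an optimization.

Analysis dictionaries \cite{aksvd} replace this optimization by a matrix multiplication. Shekhar \emph{et al.} \cite{shekhar} classified analysis coefficients and reported good stability under noise and occlusion. Fawzi \emph{et al.} \cite{fawzi} learned a soft-thresholded transform together with a linear classifier. Tang \emph{et al.} \cite{sadl} introduced Structured Analysis Dictionary Learning (SADL), which imposes a union-of-subspaces structure on the coefficients in order to suppress the features that different classes have in common. Their accuracies are comparable to those of synthesis methods, at a small fraction of the testing time. This raises a basic question. \emph{What structure lets an analysis dictionary remove common features and resist occlusion at the same time, and how many atoms does it take?}

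One sufficient mechanism is classical. One forms many decisions from small sets of coordinates and lets them vote. This is the idea of majority-logic decoding \cite{reed,massey}, of locally decodable codes \cite{kt}, and of random sample consensus \cite{ransac}. Leonardis and Bischof \cite{lb} used pixel subsets for occluded images, and Levine and Feizi \cite{lf} used them to certify robustness to sparse attacks. These constructions leave open whether dense filters, learned activations, or cancellation between large weights can do better.

The closest lower bounds concern other tasks. Eldan and Shamir \cite{es} proved that one hidden layer needs exponential width to approximate a certain radial function in $L^2$, and Daniely \cite{daniely} gave a related result for bounded weights. Bamberger \emph{et al.} \cite{bhk} showed that one hidden ReLU layer cannot reconstruct sparse vectors of all magnitudes from few measurements. Garg \emph{et al.} \cite{gkp} bounded the capacity of linear readouts of sparse features. A classifier needs only the correct sign, and it may combine many nonlinear readouts, so these results do not settle our question.

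We show that voting is essentially the only mechanism available. Our setting has two classes with a common subspace, one layer of arbitrary activations of polynomial growth, and a linear decision. The contributions are as follows.
\begin{itemize}
\item For unbounded amplitudes, a robust dictionary must contain exact parity checks that avoid the occlusion (Theorem~\ref{thm:structure}). No bound on weights or margin is assumed.
\item In the same model, and for every common subspace, a weighted vote with at most $m$ atoms has the tolerance of the best $r$-atom classifier up to a factor $O(\log r)$ (Theorem~\ref{thm:packing}).
\item For generic classes we find the exact exponential order of the dictionary size when $\log m\ll d\ll m$ (Theorem~\ref{thm:generic}). This separates analysis from synthesis classification exponentially. For some classes, median pooling alone gives such a separation (Corollary~\ref{cor:pool}).
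\item If the common subspace has no approximately sparse annihilator, the obstruction is already present for a polynomially weak class feature. We prove this for convex losses under random heavy-tailed occlusion (Theorem~\ref{thm:random}), and for margins with bounded pixels (Theorem~\ref{thm:bounded}).
\end{itemize}

Section~\ref{sec:model} formulates the problem. Sections~\ref{sec:structure} and \ref{sec:size} treat the structure and the size of robust dictionaries, and Section~\ref{sec:finite} treats finite amplitudes. Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Notation}
Pixels are indexed by $[m]=\{1,\dots,m\}$. For $T\subseteq[m]$, $\R^T$ is the space of vectors supported in $T$, and $\Sigma_k$ is the set of vectors with at most $k$ nonzero entries. An unmarked norm is Euclidean. We put
\[
j(r)=2\lfloor\log_2r\rfloor+1 .
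\]

\subsection{Classes with Common Features}
Let $N\subset\R^m$ be a subspace of dimension $d$, spanned by the columns of $D\in\R^{m\times d}$. It contains the features shared by the classes, such as illumination patterns. Let $u\notin N$ be the class feature. An occluded image with label $y\in\{-1,+1\}$ is
\begin{equation}\label{eq:model}
x=yu+n+e,\qquad n\in N,\quad e\in\Sigma_k .
\end{equation}
Until Section~\ref{sec:finite}, the magnitudes of $n$ and $e$ are arbitrary.

This model is contained in every union-of-subspaces model with common features. If two class subspaces contain $N$, and contain $u_+$ and $u_-$ respectively, then they contain $u_++N$ and $u_-+N$. A translation gives \eqref{eq:model} with $u=(u_+-u_-)/2$.

\subsection{Analysis Classifiers}
An \emph{analysis classifier} with atoms $\omega_1,\dots,\omega_r\in\R^m$ is a score
\begin{equation}\label{eq:f}
f(x)=\sum_{l=1}^r\sigma_l(\ip{\omega_l}{x}),
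\end{equation}
where each $\sigma_l:\R\to\R$ is Borel and is bounded in absolute value by some polynomial. Weights and biases are absorbed in the $\sigma_l$. The predicted label is $+1$ if $f(x)>0$ and $-1$ otherwise. We say that $f$ \emph{tolerates $k$ errors} if it labels every image \eqref{eq:model} correctly.

The activations may be soft or hard thresholds, rectifiers, sinusoids, or polynomials of any degree. For a multiclass rule that selects the largest score and breaks ties in a fixed order, our lower bounds apply to the difference of two scores. The SADL rule $\arg\max_i(WQ\Omega x)_i$ of \cite{sadl} is the case of linear activations. Nearest-neighbor decisions, kernels and pooling are outside \eqref{eq:f}.

\subsection{The Synthesis Rule}
The synthesis rule uses the $d+1$ columns of $[D,u]$ and returns
\begin{equation}\label{eq:l1}
\arg\min_{y=\pm1}\ \min_{z\in\R^d}\|x-yu-Dz\|_1 .
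\end{equation}
We quote the following from \cite{dmt}. There is an absolute $c>0$ such that, if $[D,u]$ has independent standard Gaussian entries and $d+1\le cm$, then with probability $1-e^{-\Omega(m)}$,
\begin{equation}\label{eq:nsp}
\|e+w\|_1>\|e\|_1\quad\text{for all nonzero }w\in N+\R u\text{ and all }e\in\Sigma_{\lfloor0.23m\rfloor}.
\end{equation}
Under \eqref{eq:nsp} the true class has residual at most $\|e\|_1$, and the other class has a larger one. Thus \eqref{eq:l1} tolerates $\lfloor0.23m\rfloor$ errors.

\section{Structure of Robust Dictionaries}\label{sec:structure}

We call $\omega\in\R^m$ a \emph{check} if $\omega\perp N$ and $\ip\omega u\ne0$. A check that vanishes on the occluded pixels has response $y\ip\omega u$, and so reveals the label. Our main theorem says that such atoms cannot be dispensed with.

\begin{theorem}\label{thm:structure}
Let $f$ be an analysis classifier with $r$ atoms, and let $T\subseteq[m]$. Suppose that $f$ correctly labels
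\[
yu+n+e+e'\qquad\text{for all }y=\pm1,\ n\in N,\ e\in\R^T,\ e'\in\Sigma_{j(r)} .
\]
Then some atom of $f$ is a check that vanishes on $T$. In particular, if $f$ tolerates $k$ errors, this conclusion holds for every $T$ with $|T|\le k-j(r)$.
\end{theorem}

Some extra errors $e'$ are needed. Without them, a linear combination of atoms could act as a check although no single atom is one. The theorem shows that logarithmically many extra errors defeat every cancellation of this kind, linear or not.

The proof, in Appendix~\ref{app:A}, has two steps. If no atom is such a check, then averaging $f$ over common features and occlusions of $T$ produces a correct classifier that varies arbitrarily slowly in the direction $u$. Since it changes sign between $e'-u$ and $e'+u$, it nearly vanishes at every sparse $e'$. We then show that a sum of $r$ ridge functions that nearly vanishes on $\Sigma_{j(r)}$ nearly vanishes everywhere, with constants independent of the activations.

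Theorem~\ref{thm:structure} makes robustness a combinatorial matter. Let $\mathcal C$ be the family of supports of all checks. Its fractional packing number is
\begin{equation}\label{eq:nu}
\nu=\max\Big\{\sum_{I\in\mathcal C}a_I:\ a_I\ge0,\ \sum_{I\ni i}a_I\le1\text{ for all }i\in[m]\Big\}.
\end{equation}
It depends only on $N$ and $u$, and satisfies $\nu\ge1$.

\begin{theorem}\label{thm:packing}
For every $N$ and $u\notin N$, the following hold.
\begin{enumerate}
\item A classifier with at most $m$ atoms and clipped linear activations tolerates $k$ errors for every $k<\nu/2$.
\item If an analysis classifier with $r$ atoms tolerates $k$ errors, then $k\le(\nu+3)\ln r+1$.
\end{enumerate}
\end{theorem}

For example, let $N$ consist of the images that are constant on each of $m/2$ disjoint pixel pairs, and let $u$ be nonconstant on each pair. Then $\nu=m/2$, and a vote tolerates almost a quarter of the pixels. A generic subspace of the same dimension has $\nu<2$. For it, polynomially many atoms tolerate only $O(\log m)$ pixels.

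\section{Size of Robust Dictionaries}\label{sec:size}

We say that $N$ is in \emph{general position} if every nonzero $\omega\perp N$ has at least $d+1$ nonzero entries. This holds for almost every $D$. It gives $\nu\le m/(d+1)$, so by Theorem~\ref{thm:packing}, tolerating $k$ errors requires
\[
r\ge\exp\big((k-1)(d+1)/(4m)\big).
\]
This is $e^{\Omega(m)}$ when $k$ and $d$ are proportional to $m$. For a sharper statement, put
\[
\Gamma(t)=\binom m{d+1}\Big/\binom{m-t}{d+1}\quad(0\le t\le m-d-1),\qquad\Gamma(t)=1\quad(t<0).
\]

\begin{theorem}\label{thm:generic}
Let $N$ be in general position, $k\ge1$ and $m\ge2k+d+1$. For almost every $u$, the least number $r^*$ of atoms of an analysis classifier that tolerates $k$ errors satisfies
\[
\Gamma\big(k-j(r^*)\big)\le r^*\le Cm^4\,\Gamma(k),
\]
where $C$ is an absolute constant. The upper bound uses continuous piecewise linear activations. In particular, if $k=\lfloor\rho m\rfloor$ for a fixed $\rho\in(0,1/2)$, $d/\ln m\to\infty$ and $d/m\to0$, then
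\[
r^*=(1-\rho)^{-(1+o(1))d}.
\]
\end{theorem}

Taking $k=\lfloor am/d\rfloor$ with $\ln m\ll a\ll d\ll m$ gives $k\ge(1-o(1))\nu\ln r^*$. The term $\nu\ln r$ in Theorem~\ref{thm:packing} is therefore asymptotically sharp, including its constant.

The gap is caused by the additive form of \eqref{eq:f}. It is present even for classes that can be decoded without any optimization.

\begin{cor}\label{cor:pool}
For all large $m=8^s$ there are $N$ and $u$ with the following property. A linear combination of medians of filter responses, with at most $m^2$ filters in total, tolerates $k=m^{2/3}/2-1$ errors. Every analysis classifier that tolerates $k$ errors has at least $\exp(m^{0.58})$ atoms.
\end{cor}

Theorems~\ref{thm:packing} and \ref{thm:generic} and Corollary~\ref{cor:pool} are proved in Appendix~\ref{app:B}.

\section{Finite Amplitudes}\label{sec:finite}

We now give the common features and the errors unit scale, and the class feature an amplitude $\theta>0$:
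\begin{equation}\label{eq:finite}
x=\theta yu+Dz+e,\qquad\|u\|_\infty\le1 .
\end{equation}
Fix $K\ge1$. A set $T$ \emph{masks} an atom $\omega$ if
\[
\max\big(\|D^T\omega\|_\infty,\ \|\omega_T\|_\infty\big)\ge\|\omega\|_\infty/K ,
\]
where $\omega_T$ is the restriction of $\omega$ to $T$. An atom that is not masked nearly annihilates $N$ and nearly avoids $T$. We call $D$ \emph{$(s,K)$-spread} if every $\omega$ with $\|D^T\omega\|_\infty<\|\omega\|_\infty/K$ has at least $s$ entries of magnitude at least $\|\omega\|_\infty/K$. This is a quantitative form of general position.

\subsection{Random Occlusion}
Let $g$ be a probability density such that, for some $A\ge1$,
\begin{equation}\label{eq:g}
g(t')\le(1+|t-t'|)^Ag(t)\qquad\text{for all }t,t'.
\end{equation}
The Cauchy density and the Student densities with at least one degree of freedom qualify. In the \emph{random model}, $y$ is uniform, and each pixel belongs to the occluded set $T$ with probability $\rho\in(0,1)$. The entries of $z$ and of $e_T$ have density $g$, and $e$ vanishes outside $T$. All these choices are independent, so the occlusion depends on neither the label nor the classifier.

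For a convex loss $\varphi:\R\to[0,\infty)$, the risk of $f$ is $\E\varphi(yf(x))$. This covers the hinge and logistic losses, and the squared loss used in \cite{sadl}. The zero score has risk $\varphi(0)$.

\begin{theorem}\label{thm:random}
There is $c>0$, depending only on $g$, with the following property. If $0<\eta<1$ and $\theta\le c\rho\eta^3/(m^3K^2)$, then every analysis classifier in the random model satisfies
\[
\E\varphi(yf(x))\ge(1-\eta)\,\varphi(0)\,\Pr[T\text{ masks every atom of }f].
\]
If $D$ is $(s,K)$-spread, the last probability is at least $1-r(1-\rho)^s$.
\end{theorem}

\begin{cor}\label{cor:gauss}
Fix $g$, $\rho\in(0,0.23)$ and $\varepsilon\in(0,1/2)$. Let $d\to\infty$, $d/m\to0$ and $0<\theta\le m^{-8-4/\varepsilon}$. Draw $[D,u]$ with independent standard Gaussian entries, and rescale $u$ so that $\|u\|_\infty=1$. With probability tending to one, the following hold in the random model.
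\begin{enumerate}
\item Every analysis classifier with $r\le(1-\rho)^{-(1-2\varepsilon)d}$ has risk at least $(1-o(1))\varphi(0)$, for every nonnegative convex $\varphi$.
\item Some analysis classifier with $r=\lceil(1-\rho)^{-(1+\varepsilon)d}\rceil$ has hinge risk $o(1)$.
\item The rule \eqref{eq:l1}, with $\theta u$ in place of $u$, errs with probability $e^{-\Omega(m)}$.
\end{enumerate}
\end{cor}

\subsection{Bounded Pixels}
Let $X_y$ be the set of images \eqref{eq:finite} with $\|z\|_\infty\le1$, $\|e\|_\infty\le1$ and $e\in\Sigma_k$, where $1\le k\le m$.

\begin{theorem}\label{thm:bounded}
There is an absolute $c>0$ with the following property. Let $D$ be $(s,K)$-spread and $\theta\le c/(m^3K)$. Every analysis classifier with $r<\exp(s\lfloor k/2\rfloor/m)$ satisfies
\[
\inf_{y=\pm1,\ x\in X_y}yf(x)\le4e^{-k}\sum_{l=1}^r\ \sup_{x\in X_{+1}\cup X_{-1}}|\sigma_l(\ip{\omega_l}x)| .
\]
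\end{theorem}

A small dictionary can thus be correct on bounded images only if its terms cancel to an exponentially fine relative precision. A Gaussian $D$ is spread with $s=\lfloor(1-\varepsilon)d\rfloor$ and polynomial $K$ (Lemma~\ref{lem:spread}). The proofs are in Appendix~\ref{app:C}.

\section{Conclusion}\label{sec:conclusion}
For classes with common features and errors of arbitrary size, the robustness of a one-layer analysis classifier is governed by the checks among its atoms. When the checks can be packed with little overlap, a small voting dictionary is optimal up to a logarithmic factor. For generic common features the dictionary must be exponentially large, however it is trained, although synthesis coding succeeds on Gaussian classes with $d+1$ atoms.

Our finite-amplitude results need either a convex loss with heavy tails or a margin, and their polynomial bounds on $\theta$ are not optimized. We have not proved a lower bound on the zero--one error for bounded pixels with unrestricted weights. That case remains open.

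\appendices

\section{Proof of Theorem~\ref{thm:structure}}\label{app:A}

We first fix two kernels, which are also used in Appendix~\ref{app:C}. Write $\hat\psi(\xi)=\int e^{i\xi t}\psi(t)\,dt$. There is a real even Schwartz function $\psi$ such that $\hat\psi=1$ on $[-1,1]$, $\hat\psi=0$ outside $[-2,2]$, and $|\psi(t)|+|\psi'(t)|\le Ce^{-c\sqrt{|t|}}$. It is obtained by taking for $\hat\psi$ a Gevrey cutoff (cf.\ \cite{ingham}). Put
\[
\Psi(t)=\sup_{|h|\le1}|\psi'(t+h)|,\qquad\kappa(t)=\frac{\psi(t/4)^2}{\int\psi(t'/4)^2\,dt'} .
\]
Both functions are even and have the same type of decay. The probability density $\kappa$ satisfies $\hat\kappa(\xi)=0$ for $|\xi|\ge1$. Band-limited densities were used against ridge functions by Eldan and Shamir \cite{es}.

The next two lemmas use known arguments: halving, as in \cite{klrs}, and the partial-derivative method, as in \cite{fs}.

\begin{lemma}\label{lem:isolate}
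Among $r$ pairwise nonparallel nonzero vectors there is a vector $\omega$, and there is a set $S$ of at most $1+\lfloor\log_2r\rfloor$ coordinates, such that $\omega_S\ne0$ and $\omega_S$ is not a multiple of $\omega'_S$ for any other vector $\omega'$ of the family.
\end{lemma}
\begin{proof}
Choose a coordinate at which some vector is nonzero. Keep the vectors that are nonzero there, and scale them so that this coordinate equals $1$. They are now distinct. While more than one remains, choose a coordinate at which they do not all agree, and keep those with a least frequent value. Each step at least halves the family. Let $\omega$ be the survivor and $S$ the set of chosen coordinates.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $P(x)=\sum_{l=1}^rp_l(\ip{\omega_l}x)$, where the $p_l$ are polynomials. If $P$ vanishes on $\Sigma_{j(r)}$, then $P=0$.
\end{lemma}
\begin{proof}
Every homogeneous part of $P$ vanishes on the cone $\Sigma_{j(r)}$, so we may assume $P=\sum_lc_l\ip{\omega_l}x^q$. Suppose $P\ne0$, and put $a=\lfloor\log_2r\rfloor+1$. Every monomial of $P$ involves at least $j(r)+1=2a$ variables. Fix $2a$ variables of the lexicographically leading monomial, and differentiate $P$ once in each variable of an $a$-subset of them. The resulting $\binom{2a}a\ge2^a>r$ polynomials have distinct leading monomials, so they are linearly independent. They all lie in the span of the $r$ polynomials $\ip{\omega_l}x^{q-a}$, which is a contradiction.
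\end{proof}

We use Whitney's theorem \cite{whitney} in the following form. If $\sigma$ is bounded on a compact interval $J$, then some polynomial $p$ of degree less than $r$ satisfies
\[
\sup_J|\sigma-p|\le W_r\sup_{t,\,t+rh\in J}|\Delta_h^r\sigma(t)| ,
\]
where $\Delta_h^r$ is the $r$th forward difference and $W_r$ depends only on $r$. Isolating one ridge function by differences is standard \cite{pinkus}. In the next lemma we do it using sparse vectors only.

\begin{lemma}\label{lem:extra}
For any atoms $\omega_1,\dots,\omega_r$ there is $C_0\ge1$ such that every function \eqref{eq:f} with locally bounded $\sigma_l$ satisfies
\[
|f(x)|\le C_0\sup\{|f(e)|:\ e\in\Sigma_{j(r)},\ \|e\|\le C_0\|x\|\}\qquad\text{for all }x\in\R^m .
\]
The constant $C_0$ does not depend on the $\sigma_l$.
\end{lemma}
\begin{proof}
The claim is trivial if all atoms vanish or if $x=0$. Merging parallel atoms and absorbing constant terms can only lower $r$. We may therefore assume that the atoms are pairwise nonparallel unit vectors.

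Apply Lemma~\ref{lem:isolate}, call the resulting atom $\omega_1$, remove it, and repeat. For each $l$ this gives a set $S_l$ with $|S_l|\le j(r)$ and vectors $z_{l,1},\dots,z_{l,r}\in\R^{S_l}$ such that
\[
\ip{\omega_l}{z_{l,i}}=1\ \text{ for all }i,\qquad\ip{\omega_i}{z_{l,i}}=0\ \text{ for }i>l .
\]
Let $Z=\max\|z_{l,i}\|\ge1$. Given $R>0$, put $R_l=(3Z)^{r-l}R$ for $0\le l\le r$. Let $\delta$ be the supremum of $|f|$ over $\Sigma_{j(r)}\cap\{\|e\|\le R_0\}$.

We show by induction on $l$ that some polynomial $p_l$ of degree less than $r$ satisfies
\begin{equation}\label{eq:ind}
|\sigma_l-p_l|\le b_l\delta\quad\text{on }[-R_l,R_l],
\end{equation}
where $b_l$ depends only on $r$ and $l$. Let $t,t+rh\in[-R_l,R_l]$. The points
\[
x_I=tz_{l,1}+h\sum_{i\in I}z_{l,i},\qquad I\subseteq[r],
\]
lie in $\R^{S_l}$ and have norm at most $3ZR_l=R_{l-1}$. Hence $|\sum_I(-1)^{r-|I|}f(x_I)|\le2^r\delta$. In this alternating sum:
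\begin{itemize}
\item Atom $l$ contributes $\Delta_h^r\sigma_l(t)$.
\item An atom $i>l$ contributes $0$, because its response does not depend on whether $i\in I$.
\item An atom $i<l$ contributes at most $2^rb_i\delta$ in absolute value. Indeed, $r$ differences annihilate $p_i(\ip{\omega_i}{\cdot})$, and \eqref{eq:ind} applies since $R_{l-1}\le R_i$.
\end{itemize}
Whitney's theorem now gives \eqref{eq:ind} with $b_l=2^rW_r(1+\sum_{i<l}b_i)$.

Put $P=\sum_lp_l(\ip{\omega_l}\cdot)$ and $b=\sum_lb_l$. Then $|f-P|\le b\delta$ on the ball of radius $R$. The polynomials of this form with $\deg p_l<r$ make up a finite-dimensional space that is invariant under dilations. By Lemma~\ref{lem:poly}, the supremum over the part of $\Sigma_{j(r)}$ in the unit ball is a norm on this space. Equivalence of norms and dilation give a constant $b'$, depending only on the atoms, with
\[
\sup_{\|x\|\le R}|P(x)|\le b'\sup_{e\in\Sigma_{j(r)},\ \|e\|\le R}|P(e)|\le b'(1+b)\delta .
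\]
Take $R=\|x\|$ and $C_0=\max\{(3Z)^r,\ b+b'(1+b)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Suppose that no atom is a check vanishing on $T$. Then no atom with $\ip{\omega_l}u\ne0$ is orthogonal to $V=N+\R^T$. A real vector space is not a finite union of proper subspaces. After scaling, we therefore find $v\in V$ with
\begin{equation}\label{eq:v}
|\ip{\omega_l}u|\le|\ip{\omega_l}v|\qquad\text{for all }l .
\end{equation}
Choose $q\ge1$ such that $\sigma_l(t)=O((1+|t|)^q)$ for all $l$. For $\lambda\ge1$, put
\[
F(x)=\int f(x+\lambda tv)\kappa(t)\,dt,\qquad w(x)=(1+\|x\|/\lambda)^q,\qquad M=\sup_x\frac{|F(x)|}{w(x)}<\infty .
\]
The function $F$ has the form \eqref{eq:f} with the same atoms as $f$. Since $v\in V$, the hypothesis gives
\begin{equation}\label{eq:sign}
F(e'+u)>0\ge F(e'-u)\qquad\text{for all }e'\in\Sigma_{j(r)} .
\end{equation}

Fix $x$, and consider the $l$th term of $\tau\mapsto F(x+\tau u)$. If $\ip{\omega_l}u=0$, it is constant. Otherwise it is the convolution of a function of polynomial growth with the density $\kappa$ dilated by the factor $\lambda|\ip{\omega_l}v/\ip{\omega_l}u|$. This factor is at least $\lambda$ by \eqref{eq:v}, so the dilated density has spectrum in $[-1/\lambda,1/\lambda]$. In both cases the term is unchanged by convolution with $\lambda^{-1}\psi(\cdot/\lambda)$. Hence
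\[
F(x+\tau u)=\int F(x+\lambda tu)\,\psi(\tau/\lambda-t)\,dt .
\]
Subtract the case $\tau=0$ from the cases $\tau=\pm1$, and use $w(x+\lambda tu)\le w(x)(1+|t|\|u\|)^q$. This gives
\begin{equation}\label{eq:slow}
|F(x\pm u)-F(x)|\le\frac{C_1}\lambda Mw(x),\qquad C_1=\int(1+|t|\|u\|)^q\,\Psi(t)\,dt .
\end{equation}

By \eqref{eq:sign} and \eqref{eq:slow}, $|F(e')|\le C_1Mw(e')/\lambda$ on $\Sigma_{j(r)}$. Lemma~\ref{lem:extra}, applied to $F$, then gives
\[
|F(x)|\le\frac{C_0^{q+1}C_1}\lambda Mw(x)\qquad\text{for all }x .
\]
Neither $C_0$ nor $C_1$ depends on $\lambda$. For $\lambda>C_0^{q+1}C_1$ we obtain $M=0$, which contradicts $F(u)>0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:packing} and \ref{thm:generic} and Corollary~\ref{cor:pool}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
1) A basic optimal solution of \eqref{eq:nu} has at most $m$ nonzero weights $a_I$. For each of them take a check $\omega_I$ with support $I$ and $\ip{\omega_I}u=1$. Put
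\[
f(x)=\sum_Ia_I\max\{-1,\min\{1,\ip{\omega_I}x\}\}.
\]
The checks that meet a given set of $k$ pixels have total weight at most $k$, and all other checks have response $y$. Hence $yf(x)\ge\nu-2k>0$.

2) By linear programming duality there are $b_i\ge0$ with $\sum_ib_i=\nu$ and $\sum_{i\in I}b_i\ge1$ for all $I\in\mathcal C$. Draw $t=\lfloor\nu\ln r\rfloor+1$ pixels independently with probabilities $b_i/\nu$. The support of a given check is missed with probability at most $e^{-t/\nu}<1/r$. Thus some set of at most $t$ pixels meets every check among the atoms. Theorem~\ref{thm:structure} forces
\[
k\le t+j(r)-1\le\nu\ln r+2\log_2r+1\le(\nu+3)\ln r+1 .\qedhere
\]
\end{proof}

When $N$ is in general position, each $(d+1)$-set $I$ is the support of a vector $\omega_I\perp N$, which is unique up to scale.

\begin{lemma}\label{lem:boll}
If $N$ is in general position, a subspace $L\subseteq N^\perp$ of dimension at most $k$ contains $\omega_I$ for at most $\binom{k+d}{d+1}$ sets $I$.
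\end{lemma}
\begin{proof}
Let $\dim L=k'\ge1$ and $\omega_I\in L$. The vectors of $L$ that vanish outside $I$ form the line through $\omega_I$. Hence there is a set $J_I$ of $k'-1$ coordinates outside $I$ such that the vectors of $L$ vanishing on $J_I$ form this same line. Then $I\cap J_I=\emptyset$, while $I'\cap J_I\ne\emptyset$ for every other $\omega_{I'}\in L$. By the set-pair inequality of Bollob\'as \cite{boll}, a family of pairs of an $a$-set and a $b$-set with these two properties has at most $\binom{a+b}a$ members. Here $a=d+1$ and $b\le k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\emph{Lower bound.} Let $f$ have $r$ atoms and tolerate $k$ errors, and suppose $t=k-j(r)\ge0$. A check has at least $d+1$ nonzero entries, so it vanishes on at most a fraction $1/\Gamma(t)$ of the $t$-sets. Theorem~\ref{thm:structure} gives $r\ge\Gamma(t)$.

\emph{Choice of $u$.} For each $k$-set $T$, and each subspace $L$ of dimension greater than $k$ that is spanned by some of the $\omega_I$, fix a nonzero $z_{L,T}\in L$ that vanishes on $T$. Almost every $u$ has nonzero inner product with all these finitely many vectors and with all $\omega_I$. Fix such a $u$, and scale so that $\ip{\omega_I}u=1$.

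Let $W$ be a set of vectors $\omega_I$ whose span $L$ has dimension greater than $k$. Write $z_{L,T}=\sum_{\omega\in W}c_\omega\omega$. For every $e\in\R^T$,
\[
\sum_{\omega\in W}c_\omega(2+\ip\omega e)=2\ip{z_{L,T}}u\ne0 .
\]
There are finitely many pairs $(W,T)$. Hence there is $\zeta\in(0,1]$ such that, for every $e\in\Sigma_k$,
\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{\omega_I:\ |2+\ip{\omega_I}e|<\zeta\}\le k .
\end{equation}

\emph{Choice of the atoms.} Let $r=\lceil C'm^4\Gamma(k)\rceil$ and $\mu=r/\Gamma(k)$, where $C'$ is a large absolute constant. Draw $r$ independent uniform $(d+1)$-sets $I$, and use the corresponding $\omega_I$ as atoms. For a fixed $k$-set $T$, the number of atoms that vanish on $T$ is binomial with mean $\mu$. By Chernoff's bound it exceeds $\mu(1-\frac1{4m})$, except with probability at most $e^{-\mu/(32m^2)}$.

Next fix a set $J$ of at most $k$ atom indices, and condition on those atoms. Since $k+d\le m-k-1$, we have $\binom{k+d}{d+1}\le(1-\frac1m)\binom{m-k}{d+1}$. By Lemma~\ref{lem:boll}, the number of other atoms that lie in the span of the atoms in $J$ is binomial with mean at most $\mu(1-\frac1m)$. It is less than $\mu(1-\frac1{2m})$, except with probability at most $e^{-\mu/(12m^2)}$. Also $|J|\le k\le\mu/(4m)$.

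Since $\Gamma(k)\le2^m$, there are at most $2^m+(r+1)^k=\exp(O(m^2+m\ln C'))$ choices of $T$ or $J$. As $\mu\ge C'm^4$, a union bound gives a dictionary with two properties. Every $k$-set is avoided by more than $\mu(1-\frac1{4m})$ atoms. Every subspace of dimension at most $k$ contains fewer than $\mu(1-\frac1{4m})$ atoms.

\emph{The classifier.} Let $\Lambda(t)=\max\{0,1-|t|/\zeta\}$, and give every atom the activation $\Lambda(t-1)-\Lambda(t+1)$. At $x=u+n+e$, an atom $\omega$ has response $1+\ip\omega e$. It contributes $1$ if it avoids the support of $e$. It always contributes at least $-1$, and its contribution is negative only if $|2+\ip\omega e|<\zeta$. By \eqref{eq:rank} and the two properties, $f(x)>0$. Since $f$ is odd, it is also correct on the other class.

\emph{Asymptotics.} If $t=(\rho+o(1))m$, $d\to\infty$ and $d=o(m)$, then
\begin{equation}\label{eq:gamma}
\ln\Gamma(t)=\sum_{i=0}^d\ln\frac{m-i}{m-t-i}=(1+o(1))\,d\ln\frac1{1-\rho}.
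\end{equation}
The upper bound gives $j(r^*)=o(m)$, so \eqref{eq:gamma} applies to both $t=k$ and $t=k-j(r^*)$. The factor $m^4$ is $e^{o(d)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
Index the pixels by $p\in\{0,1\}^{3s}$. Let $E$ be the space of images $p\mapsto\sum_{|S|=s}c_S\prod_{i\in S}p_i$. Its dimension is $q=\binom{3s}s$. For each $S$, the cube splits into $4^s$ disjoint subcubes in the directions $S$. On each subcube the alternating sum of the pixel values, with the appropriate sign, equals $c_S$. The median of these $4^s$ responses therefore recovers $c_S$ in the presence of $k=4^s/2-1$ errors.

Choose a linear functional $a$ on $E$ that is not in the span of any $q-1$ pixel evaluations. Let $N=\ker a$, and take $u\in E$ with $a(u)=1$. Applying $a$ to the recovered coefficients returns $y$. This uses $q4^s\le m^2$ filters.

A check restricts on $E$ to a nonzero multiple of $a$, so it has at least $q$ nonzero entries. Thus $\nu\le m/q$. By Theorem~\ref{thm:packing} and $q\ge(27/4)^s/(3s+1)$,
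\[
\ln r\ge\frac{(k-1)q}{4m}\ge\frac{(27/8)^s}{16(3s+1)}=m^{\log_2(3/2)-o(1)} .
\]
Finally, $\log_2(3/2)>0.58$.
\end{proof}

\section{Proofs for Finite Amplitudes}\label{app:C}

We construct errors that are rarely nonzero, yet hide a small shift exactly at all low frequencies. Let $0<\beta\le1$ and $B=K/\beta$, and assume
\begin{equation}\label{eq:small}
\theta B\le1,\qquad\alpha:=\theta B\|\Psi\|_{L^1}\le1 .
\end{equation}

\begin{lemma}\label{lem:hide}
For $|a|\le\theta$ there is a probability law $Q_a=(1-\alpha)\delta_0+p_a(t)\,dt$ with
\[
0\le p_a(t)\le2\theta B^2\,\Psi(B(t+a)),
\]
such that, for $e\sim Q_a$, the characteristic function of $a+e$ on $[-B,B]$ does not depend on $a$.
\end{lemma}
\begin{proof}
Define $p_a$ by
\[
p_a(t-a)=\theta B^2\Psi(Bt)+(1-\alpha)B\big[\psi(Bt)-\psi(B(t-a))\big].
\]
Since $|Ba|\le1$, the second term is at most the first in absolute value. This gives the stated bounds. The first term has integral $\alpha$ and the second has integral $0$, so $Q_a$ is a probability law. For $|\xi|\le B$ we have $\hat\psi(\xi/B)=1$, and the characteristic function of $a+e$ is
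\[
(1-\alpha)e^{ia\xi}+\theta B\hat\Psi(\xi/B)+(1-\alpha)(1-e^{ia\xi})=1-\alpha+\theta B\hat\Psi(\xi/B).\qedhere
\]
\end{proof}

Let $\gamma$ be a law on $\R$ with all moments finite, whose characteristic function vanishes for $|\xi|\ge1/\beta$. For $T\subseteq[m]$, define a law $P_T$ of $(y,z,e)$ as follows. The label $y$ is uniform. Given $y$, put $a_i=\theta yu_i$, and draw independently
\[
z_i\sim\gamma\ \ (i\le d),\qquad a_i+e_i\sim\gamma\ \ (i\in T),\qquad e_i\sim Q_{a_i}\ \ (i\notin T).
\]
The image $x$ is given by \eqref{eq:finite}.

\begin{lemma}\label{lem:match}
If $T$ masks every atom of an analysis classifier $f$, then $\E_{P_T}[yf(x)]=0$.
\end{lemma}
\begin{proof}
Given $y$, the characteristic function of $x$ at $\xi\in\R^m$ is
\[
\prod_{i\le d}\hat\gamma\big((D^T\xi)_i\big)\ \prod_{i\in T}\hat\gamma(\xi_i)\ \prod_{i\notin T}\chi_{a_i}(\xi_i),
\]
where $\chi_a$ is the characteristic function in Lemma~\ref{lem:hide}. Let $\xi$ be a multiple of an atom $\omega_l$. If $\|\xi\|_\infty\le B$, no factor depends on $y$. If $\|\xi\|_\infty>B$, masking implies that some argument of $\hat\gamma$ exceeds $B/K=1/\beta$ in magnitude, so the product vanishes for both labels. Thus $\ip{\omega_l}x$ has the same law for both labels. All moments of $x$ are finite, so $\sigma_l(\ip{\omega_l}x)$ is integrable and $\E[y\sigma_l(\ip{\omega_l}x)]=0$. Summing over $l$ proves the claim.
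\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
In this proof $C$ denotes constants that depend only on $g$. Take $\beta=c_1\eta/m$ with $c_1$ small, and $c=c_1^3$. Then $\theta B^2\le\rho\beta$. In particular $\theta\le\beta$, and \eqref{eq:small} holds.

Let $Z_1$ have density $g$ conditioned on a bounded interval of probability at least $1/(1+\beta)$. Let $Z_2$ be independent of $Z_1$ with density $\kappa$. Take for $\gamma$ the law of $Z_1+\beta Z_2$, which has the required moments and spectrum. By \eqref{eq:g}, for $|a|\le\theta$ the density of $Z_1+\beta Z_2-a$ at $t$ is at most
\[
(1+\beta)\,g(t)\int\big(1+\beta(1+|t'|)\big)^A\kappa(t')\,dt'\le(1+C\beta)g(t).
\]
Also by \eqref{eq:g}, $g(t)\ge g(0)(1+|t|)^{-A}$ and $g(0)>0$. Since $\Psi$ decays rapidly and $B\ge1$, Lemma~\ref{lem:hide} gives
\[
p_a(t)\le C\theta B^2g(t)\le C\rho\beta g(t).
\]

Now draw $T$ as in the random model, and then draw $(y,z,e)$ from $P_T$. Given $y$, all entries of $z$ and $e$ are independent. Each $z_i$ has density at most $(1+C\beta)g$. The law of each $e_i$ is at most $(1-\rho)\delta_0+\rho(1+C\beta)g(t)\,dt$. Hence the joint law of $(y,z,e)$ is at most $(1+C\beta)^{2m}$ times its law in the random model. For small $c_1$ this factor is at most $1/(1-\eta)$. Since $\varphi\ge0$,
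\[
\E\varphi(yf(x))\ge(1-\eta)\,\E_T\,\E_{P_T}\varphi(yf(x)).
\]
When $T$ masks every atom, the inner expectation is at least $\varphi(0)$, by Lemma~\ref{lem:match} and Jensen's inequality. Otherwise it is nonnegative. This proves the first claim.

If $D$ is $(s,K)$-spread, each atom either is masked by every $T$, or has $s$ coordinates any one of which masks it. It is therefore unmasked with probability at most $(1-\rho)^s$. A union bound proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
A uniform set of $\lfloor k/2\rfloor$ pixels misses $s$ given coordinates with probability at most $\exp(-s\lfloor k/2\rfloor/m)<1/r$. Hence some $T$ of this size masks every atom.

Take $\beta=c_1/m^2$, and let $\gamma$ have density $\beta^{-1}\kappa(\cdot/\beta)$. Choose $c$ so small, in terms of $c_1$, that \eqref{eq:small} holds, $\theta\le1/2$ and $m\alpha\le e^{-2}$. Under $P_T$, the decay of $\kappa$ and $\Psi$ shows that each entry of $z$ or $e$ exceeds $1$ in magnitude with probability at most $Ce^{-c_2/\sqrt\beta}$, where $C$ and $c_2$ are absolute. For small $c_1$ these probabilities sum to at most $e^{-m}$. If $e\notin\Sigma_k$, then at least $\lceil k/2\rceil$ entries outside $T$ are nonzero. This has probability at most $(m\alpha)^{\lceil k/2\rceil}\le e^{-k}$. Thus $x\notin X_y$ has probability at most $2e^{-k}$.

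Let $\mu$ be the infimum in the theorem, let $H_l$ be the $l$th supremum, and put $H=\sum_lH_l$. We may assume $\mu>0$, and clearly $\mu\le H$. Clip each $\sigma_l$ to $[-H_l,H_l]$. This does not change $f$ on $X_{+1}\cup X_{-1}$, and it makes $|f|\le H$ everywhere. Lemma~\ref{lem:match} gives
\[
0=\E_{P_T}[yf(x)]\ge\mu-2e^{-k}(\mu+H)\ge\mu-4e^{-k}H .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spread}
Fix $\varepsilon\in(0,1)$, and let $d\to\infty$ with $d\le m$. With probability tending to one, a standard Gaussian $D\in\R^{m\times d}$ is $(s,K)$-spread for $s=\lfloor(1-\varepsilon)d\rfloor$ and $K=2m^{2+2/\varepsilon}$.
\end{lemma}
\begin{proof}
Put $t=m^{-2/\varepsilon}$. The distance from one row of $D$ to the span of $s-1$ other rows is the norm of a standard Gaussian vector of dimension $d-s+1\ge\varepsilon d$. It is less than $t$ with probability at most $t^{\varepsilon d}=m^{-2d}$. There are at most $m^d$ such choices of rows, so all these distances are at least $t$ with probability tending to one. By Markov's inequality, the row norms also sum to at most $m^2$ with probability tending to one.

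On these events, let $\|\omega\|_\infty=1$, and suppose that fewer than $s$ entries have magnitude at least $1/K$. Let $I$ be an $s$-set that contains them. One entry in $I$ has magnitude $1$, so the rows in $I$ contribute to $D^T\omega$ a vector of norm at least $t$. The other rows contribute a vector of norm at most $m^2/K=t/2$. Hence $\|D^T\omega\|_\infty\ge t/(2\sqrt d)\ge1/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
1) Take $s$ and $K$ from Lemma~\ref{lem:spread}, and $\eta=m^{-1/4}$. For large $m$, the bound $\theta\le m^{-8-4/\varepsilon}$ implies the hypothesis of Theorem~\ref{thm:random}. Moreover, $r(1-\rho)^s\le(1-\rho)^{\varepsilon d-1}\to0$.

2) Almost surely, $N$ is in general position and every $\omega_I$ is a check. Scale so that $\ip{\omega_I}{\theta u}=1$, and draw $r$ independent uniform $(d+1)$-sets $I$. With probability tending to one, $|T|\le t:=\lfloor\rho m+m^{2/3}\rfloor$. Given such a $T$, the probability that every drawn set meets it is at most $\exp(-r/\Gamma(t))$, which tends to zero by \eqref{eq:gamma}. Hence there is a fixed dictionary in which some atom avoids $T$ with probability $1-o(1)$.

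Use the activation $\sigma$ with $\sigma(1)=1$, $\sigma(-1)=-1$ and $\sigma=0$ elsewhere. An atom that avoids $T$ contributes $y$. An atom that meets $T$ has a continuously distributed response, so it almost surely contributes $0$. The hinge loss is therefore $0$ if some atom avoids $T$, and $1$ otherwise.

3) This follows from \eqref{eq:nsp} and $\Pr[|T|>0.23m]=e^{-\Omega(m)}$.
\end{proof}

\end{document}
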